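\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tX}{\tau_{\mathbf{X},\infty}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\title[A noise threshold for mixing]{A noise threshold for mixing in the convolution model with dependent inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Z_i=X_i+\varepsilon_i$, where $(X_i)$ is strictly stationary and $\tau$-dependent and the errors are i.i.d. We ask whether the noise makes $(Z_i)$ a mixing sequence. The answer depends on the exponential rate of decay of the $\tau$-coefficients, and the critical rate is set by the signal-to-noise ratio $s$. For Gaussian errors and inputs with a moment of order larger than $2$, the condition $\tau(k)=O(e^{-\lambda k})$ implies that $(Z_i)$ is $\beta$-mixing if $\lambda>s/4$. If $\lambda<s/4-\ln\cosh(s/4)$, it does not even imply strong mixing, and the inputs may be a deterministic function of the observations. For more general errors, ordinary smooth or super smooth, our two bounds are the two sides of Jensen's inequality for the Hellinger affinity. They are equivalent when the signal is weak.
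\end{abstract}
\maketitle

\noindent Convolution model. Weak dependence. Absolute regularity. Perfect filtering. Cutoff rate.

\section{Introduction}

Consider the convolution model
\begin{equation}\label{model}
Z_i=X_i+\varepsilon_i,\qquad i\in\mathbb{Z},
\end{equation}
in which the inputs $\mathbf X=(X_i)$ form a strictly stationary sequence, and the errors are i.i.d.\ with density $f$ and independent of $\mathbf X$. Comte, Dedecker and Taupin \cite{CDT} estimate the density of $X_0$ adaptively in this model, when the inputs are either $\beta$-mixing or $\tau$-dependent in the sense of Dedecker and Prieur \cite{DP}. The second notion is needed because simple inputs, such as an autoregression with Bernoulli innovations \cite{An}, are not mixing: the remote digits of $X_i$ keep a record of the past. But these digits are just what the noise destroys, and only $\mathbf Z=(Z_i)$ is observed. Our aim is to decide whether $\mathbf Z$ is mixing as soon as the coefficients $\tX(k)$ used in \cite{CDT} decrease fast enough.

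One might expect summability to be enough. Suppose that a single copy $\mathbf X^*$ of $\mathbf X$, independent of the past, satisfies $\sum_{i>0}\E|X_i-X_i^*|<\infty$, as for contracting Markov chains. If $f$ has bounded variation, a standard coupling of the errors bounds the $k$th $\beta$-mixing coefficient of $\mathbf Z$ by $C\sum_{i\ge k}\E|X_i-X_i^*|$. However, $\tau$-dependence only provides a coupling for each gap $k$, which need not improve at later times. The same argument then bounds the dependence between the past and $l$ future observations by $Cl\tX(k)$, and this is useless as $l\to\infty$.

Let us recall the closest results. Doukhan, Fokianos and Li \cite{DFL} derive mixing from weak dependence for discrete valued processes, notably Markov ones. Heinrichs \cite{He} states a bound on the $\beta$-mixing coefficients of causal functions of i.i.d.\ variables with smooth conditional densities, a setting where a single coupling is available. In the other direction, Smorodinsky \cite{Sm} found a factor of an i.i.d.\ sequence which is not $\beta$-mixing, but no noise is involved there. Exact recovery of the inputs from $\mathbf Z$ is possible when they have zero entropy (Furstenberg \cite{Fu}). For discrete channels, Kieffer \cite{Ki} obtains it for suitable stationary codings of sources with entropy below capacity, without a rate for the dependence. It is impossible for hyperbolic systems in Gaussian noise (Lalley \cite{La}). A transition in the signal-to-noise ratio for a different property, the stability of infinite dimensional filters, was found by Rebeschini and van Handel \cite{RvH}. We know of no result, positive or negative, on the mixing of $\mathbf Z$ under a condition on $\tX$ alone.

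Let $B(u)=\int\sqrt{f(z)f(z-u)}\,dz$, and let $X,X'$ be independent with the marginal law $g$ of the inputs. Our answer involves the two numbers
\begin{equation}\label{exponents}
\lambda_-(g)=-\ln\E\big(B(X-X')\big)\ \le\ \lambda_+(g)=\E\big(-\ln B(X-X')\big).
\end{equation}
In Section \ref{secpos} we show that $\mathbf Z$ is $\beta$-mixing if $\tX(k)=O(e^{-\lambda k})$ with $\lambda>\lambda_+(g)$. No representation of the inputs is assumed. In Section \ref{secneg} we build, for every $\lambda<\lambda_-(g)$, inputs with the same decay and a marginal law arbitrarily close to $g$, for which the strong mixing coefficients of $\mathbf Z$ all take their largest possible value. These inputs can be recovered exactly from $\mathbf Z$.

Hence inputs of variance at most $v$ have a critical rate $\lambda_c(v)$ which is positive and finite. Rates slower than geometric are never sufficient, and no geometric rate is sufficient at all noise levels. Moreover $\lambda_c(v)\sim\mathcal Iv/4$ as $v\to0$, where $\mathcal I$ is the Fisher information of $f$. We do not determine $\lambda_c(v)$ exactly for fixed $v$.

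Several tools come from coding theory, where $\lambda_-$ is the cutoff rate and $\lambda_+$ the zero rate error exponent \cite{Ga,SGB}. Lemma \ref{plotkin} is a form of the Plotkin argument of \cite{SGB}, with a symmetrization in the spirit of Koml\'os \cite{Ko}. Lemma \ref{info} is akin to the Wasserstein continuity of entropy \cite{PW}. The counterexample uses random parity checks and the Bhattacharyya bound, as in the theory of convolutional codes \cite{Vi}. Its block structure has to be stationary and quickly forgotten. For this we use a renewal process (Lemma \ref{renewal}) which plays the role of the finitely dependent tilings of Holroyd and Liggett \cite{HL}.

\section{Dependence coefficients}

Write $\|P-Q\|=\sup_A|P(A)-Q(A)|$. For a $\sigma$-algebra $\M$ and an integrable random vector $Y$ in $\R^l$, let
$$
\beta(\M,\sigma(Y))=\E\|\Pb_{Y|\M}-\Pb_Y\|,\qquad
\tau(\M,Y)=\E\Big(\sup_h|\Pb_{Y|\M}(h)-\Pb_Y(h)|\Big),
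$$
where $h$ runs over the $1$-Lipschitz functions for the norm $|x|_l=l^{-1}\sum_i|x_i|$. With $\M_i=\sigma(X_j,j\le i)$, set
$$
\tX(k)=\sup_{l\ge1}\ \sup_{k\le i_1<\dots<i_l}\tau\big(\M_0,(X_{i_1},\dots,X_{i_l})\big).
$$
By martingale convergence, this is the coefficient that \cite{CDT} defines for sequences indexed by the positive integers. Let $\beta_{\mathbf Z}(k)=\beta(\sigma(Z_i,i\le0),\sigma(Z_i,i\ge k))$. Let $\alpha_{\mathbf Z}(k)$ be the supremum of $|\Pb(A\cap A')-\Pb(A)\Pb(A')|$ over the events of these two $\sigma$-algebras. One always has $\alpha_{\mathbf Z}(k)\le1/4$ and $2\alpha_{\mathbf Z}(k)\le\beta_{\mathbf Z}(k)$.

\subsection{Coupling}
On an extension of the probability space, there are copies $Y^*$ and $Y^{**}$ of $Y$, each independent of $\M$, such that
\begin{equation}\label{coupling}
\E|Y-Y^*|_l=\tau(\M,Y)\quad\text{and}\quad\Pb(Y\ne Y^{**})=\beta(\M,\sigma(Y)).
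\end{equation}
See \cite[Section 7.1]{DP} and \cite{Be} respectively.

\subsection{Information inequalities}
We denote by $K(P|Q)$ the Kullback divergence and by $I(\cdot\,;\cdot\,|\,\cdot)$ the conditional mutual information. We use freely the chain rule, the data processing inequality and Pinsker's inequality $2\|P-Q\|^2\le K(P|Q)$.

Write $Z_{(s,t]}=(Z_{s+1},\dots,Z_t)$. If such a block $U$ has a conditional density given $\G$, let $p(U|\G)$ be its value at $U$. For any $\G$-measurable random density $h$, Markov's inequality gives
\begin{equation}\label{F1}
\Pb\big(h(U)>e^up(U|\G)\big)\le e^{-u}.
\end{equation}
Finally, $Q(A)\le P(A)/2$ for $A=\{dP/dQ>2\}$, so that
\begin{equation}\label{F2}
P(dP/dQ>2)\le2\|P-Q\|.
\end{equation}

\section{Assumptions and exponents}

\subsection{Assumptions on the errors}
Let $f_u=f(\cdot-u)$ and $d=-\ln B$. We consider the following assumptions.
\begin{itemize}
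\item[$(\mathbf A_1)$] The density $f$ is positive, continuous and bounded, and has moments of all orders.
\item[$(\mathbf A_2)$] For some $C$, one has $K(f_u|f)\le C|u|$ for $|u|\le1$, and $\int\sqrt{ff_u}\,\ln^2(f_u/f)\le C(1+u^2)B(u)$ for all $u$.
\item[$(\mathbf A_3)$] There is a map $\phi$ from $\R$ to a Hilbert space such that $d(x-y)=\|\phi(x)-\phi(y)\|^2$.
\end{itemize}
By Schoenberg's theorem \cite{Sc}, $(\mathbf A_3)$ holds if $t\mapsto d(\sqrt t)$ has a completely monotone derivative. The three assumptions are invariant under scaling, and cover the following usual errors.

For Gaussian errors with variance $\sigma^2$, $d(u)=u^2/(8\sigma^2)$. Under the density $\sqrt{ff_u}/B(u)$, the variable $\ln(f_u/f)$ is $\mathcal N(0,u^2/\sigma^2)$.

For Laplace errors, $|\ln(f_u/f)|\le|u|$ and $d(u)=|u|/2-\ln(1+|u|/2)$. The derivative of $d(\sqrt t)$ is $1/(8+4\sqrt t)$.

For the errors $\ln(\mathcal N(0,1)^2)$ of stochastic volatility models, $K(f_u|f)=(e^u-1-u)/2$ and
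$$d(u)=\frac12\ln\cosh\frac u2=\frac12\sum_{n\ge1}\ln\Big(1+\frac{u^2}{(2n-1)^2\pi^2}\Big).$$
Under $\sqrt{ff_u}/B(u)$, the variable $\ln(f_u/f)$ is distributed as $-u/2+\tanh(u/2)\mathcal N(0,1)^2$.

\subsection{The two exponents}
Under $(\mathbf A_3)$, the continuous function $\sqrt d$ is subadditive. Hence $d(u)\le C(1+u^2)$, and $\lambda_+(g)$ is finite when $g$ has a finite variance. If $\sqrt f$ has a square integrable derivative, put $\mathcal I=4\int((\sqrt f)')^2$. Then $d(u)\sim\mathcal Iu^2/8$ at $0$. Letting $n\to\infty$ in $d(u)\le n^2d(u/n)$, we get $d(u)\le\mathcal Iu^2/8$ for all $u$, and therefore
\begin{equation}\label{fisher}
\lambda_+(g)\le\mathcal I\,\Var(g)/4.
\end{equation}
We denote by $\mathcal W_2$ the quadratic Wasserstein distance. It metrizes weak convergence together with convergence of second moments.

\section{Mixing bounds for the observations}\label{secpos}

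\begin{thm}\label{pos}
Assume $(\mathbf A_1)$--$(\mathbf A_3)$. Let $\mathbf X$ be strictly stationary, with a marginal law $g$ having a moment of order $p>2$. If $\tX(k)\le Me^{-\lambda k}$ for all $k\geq 1$ and some $\lambda>\lambda_+(g)$, then
$$
\beta_{\mathbf Z}(k)\le\beta\big(\M_0,\sigma(Z_i,i\ge k)\big)\le Ck^{-(p-2)/64},
$$
where $C$ depends only on $f,g,p,\lambda$ and $M$.
\end{thm}

Let us comment on this result. The inputs need not be mixing, and $g$ need not have a density. If $\tX(k)^{1/k}\to0$, the theorem applies however small the noise is. If $g$ has moments of all orders, $\beta_{\mathbf Z}(k)$ decreases faster than any power of $k$. We have not tried to optimize the exponent $(p-2)/64$.

\section{Non mixing observations and the critical rate}\label{secneg}

\subsection{A counterexample below the lower exponent}

\begin{thm}\label{neg}
Assume $(\mathbf A_1)$. Let $g$ have a finite variance and let $0<\lambda<\lambda_-(g)$. There is a strictly stationary sequence $\mathbf X$, with moments of all orders and a marginal law arbitrarily close to $g$ for $\mathcal W_2$, such that
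\begin{enumerate}
\item $\tX(k)=O(e^{-\lambda k})$;
\item $\alpha_{\mathbf Z}(k)=1/4$ for every $k\geq 1$;
\item $\mathbf X$ is almost surely equal to a measurable function of $\mathbf Z$.
\end{enumerate}
\end{thm}

\begin{rem}
Our inputs are discrete, but (1) and (2) can be obtained with a smooth density. Apply the theorem to the errors $\varepsilon_i+\delta\varepsilon_i'$, with $\varepsilon_i'$ standard Gaussian and $\delta$ small, and take $X_i+\delta\varepsilon_i'$ as inputs. This does not increase $\tX$. Such inputs satisfy the conditions of Corollary 5.1(2) and Theorem 5.2(2) of \cite{CDT}. So these risk bounds cannot be deduced from results that require mixing observations.
\end{rem}

\begin{rem}
Theorem \ref{neg} would be contradicted by a dimension free bound on the total variation distance between smooth densities in terms of the Wasserstein distance for $|\cdot|_l$. Inequality (2) of \cite{He}, with equal weights, has this form. Such a bound already fails for two product densities that differ in one factor.
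\end{rem}

\subsection{The critical rate}
Consider the strictly stationary inputs with $\Var(X_0)\le v$ and a finite moment of some order larger than $2$. Let $\lambda_c(v)$ be the infimum of the $\lambda>0$ such that, for all these inputs, $\tX(k)=O(e^{-\lambda k})$ implies $\beta_{\mathbf Z}(k)\to0$.

\begin{cor}\label{crit}
Assume $(\mathbf A_1)$--$(\mathbf A_3)$ and $\mathcal I<\infty$. Then, for $v>0$,
$$
0<\ln\frac2{1+B(2\sqrt v)}\le\lambda_c(v)\le\frac{\mathcal Iv}4 .
$$
Moreover $\lambda_c(v)\sim\mathcal Iv/4$ as $v\to0$, and $\lambda_c(v)\to\infty$ as $v\to\infty$. For Gaussian errors and $s=v/\sigma^2$,
$$
\max\Big\{\frac s4-\ln\cosh\frac s4,\ \frac12\ln\Big(1+\frac s2\Big)\Big\}\le\lambda_c(v)\le\frac s4 .
$$
The same holds if $\lambda_c$ is defined with $\alpha_{\mathbf Z}$ in place of $\beta_{\mathbf Z}$.
\end{cor}

The Gaussian bounds differ by at most $s^2/32$. For $s=1$ they give $0.219\le\lambda_c\le0.25$. For large $s$ they are not of the same order, and we do not know the order of $\lambda_c$. Nor do we know whether the inputs of Theorem \ref{neg} can be taken bounded.

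\section{Proofs}

The letters $C$ and $c$ denote positive constants that may change from line to line.

\subsection{Proof of Theorem \ref{pos}}
Fix $\lambda_+(g)<\lambda_1<\lambda_2<\lambda_3<\lambda$ and set $a=(p-2)/64$. Throughout, $k$ is large. By Lemma \ref{info}, for $l\le e^{\lambda_3k}$,
\begin{equation}\label{short}
I(\M_0;Z_{(k,k+l]})\le Ce^{-ck}\quad\text{and}\quad I(\M_0;Z_{(0,l]})\le Ck .
\end{equation}
We use the \emph{typical} vectors of $\R^k$ and the relation $v\sim w$ given by Lemma \ref{plotkin}.

We lengthen the future block step by step. Let $L(k)=\lceil e^{\lambda_2k}\rceil$ and fix $1<\rho<\lambda_3/\lambda_2$. A \emph{step of order $k$} is a pair $L=L(k)<L'\le L(\lceil\rho k\rceil)$, so that $L'\le e^{\lambda_3k}$. Given a step and an integer $0\le t\le L-k$, put
$$
V=X_{(t,t+k]},\qquad Y=Z_{(t+k,L]},\qquad U=Z_{(L,L']},
$$
$$
\F_0=\sigma(Y),\quad\F_1=\M_t\vee\F_0,\quad\F_2=\M_{t+k}\vee\F_0,\quad\F_3=\M_{t+k}\vee\sigma(Z_{(0,L]}).
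$$
Let $P_j$ be the conditional law of $U$ given $\F_j$. We have $P_3=P_2$, because $\F_3$ only adds independent errors to $\F_2$. Conditionally on $\F_1$, let $\nu$ be the law of $V$, let $P_v$ be the law of $U$ given $V=v$, and let $V'$ be an independent variable with law $\nu$. Thus $P_2=P_V$ and $P_1=\int P_v\,\nu(dv)$. We shall prove three facts.

\textbf{1)} For each step of order $k$, one can choose $t$ so that
\begin{equation}\label{but1}
\E\|P_1-P_0\|\le Ce^{-ck}\quad\text{and}\quad\E\big(\|P_V-P_{V'}\|\mathbf 1_{V\sim V'}\big)\le Ce^{-ck}.
\end{equation}

\textbf{2)} Let $S(l)=\ln\big(p(Z_{(0,l]}|\M_0)/p(Z_{(0,l]})\big)$. For every $l\le L(k)$,
\begin{equation}\label{but2}
\Pb(S(l)>k^{1/5})\le Ck^{-a}.
\end{equation}

\textbf{3)} For each step of order $k$,
\begin{equation}\label{but3}
\Pb(V\not\sim V')\le Ck^{-a}.
\end{equation}

Let us first conclude from these facts. Put $b(l)=\beta(\M_{-n},\sigma(Z_{(0,l]}))$. For a step of order $k$,
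$$
b(L')\le b(L)+\E\big\|\Pb_{U|\M_{-n}\vee\sigma(Z_{(0,L]})}-\Pb_{U|\sigma(Z_{(0,L]})}\big\|\le b(L)+2\E\|P_2-P_0\|.
$$
The last inequality is Jensen's, since both conditioning $\sigma$-algebras lie between $\F_0$ and $\F_3$. As $\E\|P_2-P_1\|\le\E\|P_V-P_{V'}\|$, we get $b(L')\le b(L)+Ck^{-a}$ from \eqref{but1} and \eqref{but3}. By \eqref{short}, $b(L(n))\le Ce^{-cn}$. Summing over the orders $k_0=n$, $k_{j+1}=\lceil\rho k_j\rceil$ gives $\sup_lb(l)\le Cn^{-a}$, which is the second inequality of the theorem. The first one holds because $(\varepsilon_i)_{i\le0}$ is independent of the inputs and of the other errors.

\medskip\noindent\textbf{Proof of \eqref{but1}.}
For any $t$, $I(\M_t;U|Y)\le I(\M_t;Z_{(t+k,L']})\le Ce^{-ck}$, and Pinsker's inequality gives the first bound. Next, let $t$ run over the multiples of $k$ in $[0,L-k]$. By the chain rule and \eqref{short},
$$
\sum_tI(X_{(t,t+k]};U\,|\,\M_t,Z_{(0,L]})\le I(\M_L,Z_{(0,L]};U)=I(\M_L;U)\le Ck.
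$$
Choose $t$ giving the smallest term. Given $\M_t$, the block $Z_{(0,t]}$ only reveals independent errors. Hence
$$
I(V;U\,|\,\F_1,Z_{(t,t+k]})\le Ck^2e^{-\lambda_2k}.
$$
Conditionally on $\F_1$, let $Q_z$ be the law of $U$ given $Z_{(t,t+k]}=z$. With $f_v(z)=\prod_if(z_i-v_i)$, this information equals $\E\int K(P_V|Q_z)f_V(z)dz$. By the triangle inequality and Pinsker's inequality,
$$
\|P_V-P_{V'}\|^2\le K(P_V|Q_z)+K(P_{V'}|Q_z).
$$
Multiplying by $\min(f_V,f_{V'})(z)$ and integrating, we obtain
$$
\E\Big(\|P_V-P_{V'}\|^2\int\min(f_V,f_{V'})\Big)\le Ck^2e^{-\lambda_2k}.
$$
When $V\sim V'$, the integral is at least $e^{-\lambda_1k-C\sqrt k}$ by Lemma \ref{plotkin}. The second bound follows, since $\lambda_1<\lambda_2$.

\medskip\noindent\textbf{Proof of \eqref{but2}.}
We first show that, for a step of order $k$ and $u=k^{1/6}$,
\begin{equation}\label{incr}
\Pb\big(S(L')-S(L)>3u+\ln4\big)\le Ck^{-8a}.
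\end{equation}
Take $t$ as in \eqref{but1}. The increment $S(L')-S(L)$ is the logarithm of the ratio of the two extreme densities in the chain
\begin{align*}
p(U|\M_0,Z_{(0,L]})&\le e^up(U|\F_2)\le2e^{2u}p(U|\F_1)\\
&\le4e^{2u}p(U|\F_0)\le4e^{3u}p(U|Z_{(0,L]}).
\end{align*}
By \eqref{F1} and $P_3=P_2$, the first and the last inequalities each fail with probability at most $e^{-u}$. By \eqref{F2} and \eqref{but1}, the third fails with probability at most $Ce^{-ck}$.

For the second, condition on $\F_1$ and put $\theta(v)=\nu\{w:w\sim v\}$. Let $\mathcal T$ be the set of typical $v$ with $\theta(v)<e^{-u}$. By Lemma \ref{plotkin}, a maximal family of pairwise unrelated points of $\mathcal T$ has fewer than $N_0$ elements. Every point of $\mathcal T$ is related to one of them, so $\nu(\mathcal T)\le N_0e^{-u}$. If $\theta(v)\ge e^{-u}$, the probability $\bar P_v=\theta(v)^{-1}\int_{w\sim v}P_w\,\nu(dw)$ satisfies
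$$
\bar P_v\le e^uP_1\quad\text{and}\quad\|P_v-\bar P_v\|\le e^u\int_{w\sim v}\|P_v-P_w\|\,\nu(dw).
$$
Apply \eqref{F2} to $P_v$ and $\bar P_v$, and then \eqref{but1}. The second inequality thus fails with probability at most $\Pb(V\text{ is not typical})+N_0e^{-u}+Ce^{u-ck}$. With Lemma \ref{conc}(2), this proves \eqref{incr}.

Now put $k_0=\lceil k^{1/8}\rceil$, and consider first $l\le L(k_0)$. Split $Z_{(0,l]}$ into $U'$, formed by its first $k'=\min(k_0,l)$ terms, and the rest $U''$. Then
$$
S(l)=\ln\frac{p(U''|\M_0)}{p(U'')}+\ln\frac{p(U'|\M_0,U'')}{p(U'|U'')}.
$$
By \eqref{short} and \eqref{F2}, the first term exceeds $\ln2$ with probability at most $Ce^{-ck_0}$. In the second, the numerator is at most $\|f\|_\infty^{k'}$. By \eqref{F1}, except with probability $e^{-k_0}$, the denominator is at least $e^{-k_0}\prod_{i\le k'}(\pi(1+Z_i^2))^{-1}$. Also $\max_{i\le k'}|Z_i|\le e^{\sqrt{k_0}}$ except with probability $Ck_0e^{-\sqrt{k_0}}$. Hence $S(l)\le Ck_0^{3/2}\le Ck^{3/16}$, except with probability $Ce^{-c\sqrt{k_0}}$.

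Any larger $l\le L(k)$ is reached from $L(k_0)$ by steps of orders $k_j<k$, where $k_{j+1}=\lceil\rho k_j\rceil$. By \eqref{incr}, they add at most $Ck^{1/6}$ to $S$, except with probability $Ck_0^{-8a}\le Ck^{-a}$. Since $3/16<1/5$, \eqref{but2} follows.

\medskip\noindent\textbf{Proof of \eqref{but3}.}
Consider the law of $((X_i)_{i\le t},V,Y,V')$. Let $\tilde\Pb$ be the law obtained by drawing $Y$ from its conditional law given $\M_t$ instead of $\M_{t+k}$, the conditional law of $V'$ being unchanged. Under $\tilde\Pb$, the sequence $(X_i)_{i\le t+k}$ keeps its law, and $V$ and $V'$ are independent given $\M_t$. Moreover
$$
\frac{d\Pb}{d\tilde\Pb}=\frac{p(Y|\M_{t+k})}{p(Y)}\cdot\frac{p(Y)}{p(Y|\M_t)}.
$$
Bounding the first factor by \eqref{but2} and the second by \eqref{F1}, we get for every event $A$
$$
\Pb(A)\le Ck^{-a}+e^{2k^{1/5}}\tilde\Pb(A).
$$
Let $\varphi,\varphi'$ be Lipschitz functions bounded by $1$, let $\eta>0$, and take
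$$
A=\Big\{\Big|\sum_{i=1}^k\varphi'(V_i')\big(\varphi(V_i)-g(\varphi)\big)\Big|>\eta k\Big\}.
$$
Lemma \ref{conc}(1) gives $\tilde\Pb(A)\le Ce^{-ck^{1/4}}$, whence $\Pb(A)\le Ck^{-a}$. Lemma \ref{conc}(2) controls the empirical laws of $V$ and of $V'$. Finally, to belong to the neighbourhood $\mathcal O$ of Lemma \ref{plotkin}, it suffices that a law have marginals close enough to $g$ for $\mathcal W_2$, and that it integrate finitely many products $\varphi(x)\varphi'(y)$ nearly as $g\otimes g$ does. This proves \eqref{but3}. \qed

\subsection{Proof of Theorem \ref{neg}}
Since $B$ is bounded and continuous, we may assume that $g$ has finite support. Choose $R<\lambda_-(g)$ and $\kappa<1$ with $\lambda<\kappa R$, and set $\gamma=(\lambda_-(g)-R)/3$. For $j\ge1$ put
$$
m_j=(j+j_0)^3,\qquad M_j=m_1+\dots+m_j,\qquad\pi_j=2^{-\kappa m_j},
$$
and $M_0=0$. The integer $j_0$ is taken so large that
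\begin{equation}\label{j0}
\sum_{j\ge1}10\cdot2^{j-m_j}/\pi_{j+1}\le1/4 .
\end{equation}
Let $n_j$ be the $j$th odd prime and $T_j=j(n_1+\dots+n_j)$. Note that $m_{j+1}+T_{j+1}=o(M_j)$. The other parameters depend on a large integer $\ell$:
$$
D=\lceil R\ell/\ln2\rceil,\qquad q=2^D,\qquad\zeta=e^{-2\gamma\ell},\qquad b=\lceil e^{\gamma\ell}\rceil .
$$
We build a stationary sequence of letters $(a_t)$ in a countable alphabet, give each letter a real value $x(a)$, and set $X_t=x(a_t)$. The sequence carries random data at rate $R$, together with rare parity checks on long blocks. A gap of length $k$ hides enough data to randomize all the checks except those of frequency about $e^{-\kappa Rk}$ or less. Yet the checks suffice to correct all the errors.

\medskip\noindent\textbf{Slots.}
Draw $q$ vectors $c(\xi)\in\R^\ell$, $\xi\in\mathbb F_2^D$, with i.i.d.\ entries of law $g$. The left-hand side of
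\begin{equation}\label{inner}
\frac1q\sum_{\xi\ne\xi'}\prod_{i=1}^\ell B\big(c_i(\xi)-c_i(\xi')\big)\le\zeta
\end{equation}
has mean at most $2e^{-3\gamma\ell}$. So for large $\ell$ we can fix the vectors in such a way that \eqref{inner} holds, and that the empirical law of their $q\ell$ entries tends to $g$ as $\ell\to\infty$. The \emph{slot} with data $\xi$ is the word formed by the letters $(\xi,1),\dots,(\xi,\ell)$, whose values are $c_1(\xi),\dots,c_\ell(\xi)$.

\medskip\noindent\textbf{Tiles.}
Cut $\mathbb Z$ into intervals, called \emph{tiles}, by the stationary renewal process of Lemma \ref{renewal}. From left to right, a tile of length $N$ holds $\lfloor(N-1)/\ell\rfloor$ slots, then fewer than $\ell$ blank letters of value $0$, and in last position one letter called a \emph{marker}. A slot starting at $t$ has data $\xi_t$, where the $\xi_t$ are i.i.d.\ uniform. The tiles receive i.i.d.\ \emph{levels} $J\ge0$ with $\Pb(J\ge j)=2^{-\kappa M_j}$, and a marker has the level of its tile. The tiling, the data and the levels are independent. Let $e_t$ record the length and the level of the tile containing $t$, and the position of $t$ in it.

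\medskip\noindent\textbf{Blocks and markers.}
A \emph{$j$-block} starts just after a marker of level at least $j$ and ends with the next such marker. Its \emph{body} is the word formed by all its letters but the last. The $0$-blocks are the tiles, and each $j$-block lies in one $(j+1)$-block, its \emph{parent}.

There is only one marker of level $0$. A marker of level $j\ge1$ ends a $j$-block with body $w$ and a $(j-1)$-block with body $w^-$. It is defined as the letter
$$
\big(j,\ h_j(w),\ h_{j-1}(w^-),\ r_j(w)\big),
$$
where $h_0=0$ and, if $\xi^{(1)},\dots,\xi^{(n)}$ are the data of the successive slots of $w$,
$$
h_j(w)=\sum_{i=1}^nA_{j,i}\,\xi^{(i)}+s_{j,e}\in\mathbb F_2^{m_j},\qquad
r_j(w)=\sum_{i=1}^n\xi^{(i)}_1y^{n-i}\in\mathcal R_j.
$$
Here $\mathcal R_j=\mathbb F_2[y]/(1+y+\dots+y^{n_j-1})$, and $e$ lists the lengths of the tiles of the block and the levels of the markers of $w$. This is a definition by induction, since these levels are less than $j$. In particular $w$ is determined by $e$ and the data. The moduli $1+\dots+y^{n_j-1}$ are pairwise coprime, and coprime to $y$.

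The matrices $A_{j,i}$ and the vectors $s_{j,e}$ are drawn independently and uniformly. We extend $h_j$ to the finite words that are not bodies of $j$-blocks by further independent uniform values. Given $h_1,\dots,h_{j-1}$, the difference $h_j(w)-h_j(w')$ is then uniform for any two distinct words. We denote by $\mathbf P$ and $\mathbf E$ the probability and the expectation for these choices. The process $\mathbf X$ corresponds to one fixed realization of them, and is strictly stationary.

\medskip\noindent\textbf{Values of the markers.}
Put $\chi_0=\zeta/(2\ell q^2)$, $\chi_j=2^{-m_j}$ for $j\ge1$, and $\delta_j=\chi_0\cdots\chi_j$. Write $B(a,a')=B(x(a)-x(a'))$. Set $\tilde B(a,a')=\delta_j^{-2}B(a,a')$ if $a\ne a'$ and $j$ is the highest level of a marker among $a,a'$. Set $\tilde B(a,a')=B(a,a')$ if $a=a'$ or if neither is a marker.

Let $N_j$ be the number of letters other than the markers of level above $j$. Let $\Delta_j$ be the least integer such that $B(u)\le2^{-j-1}\delta_j^3/N_j$ for $|u|\ge\Delta_j$. Place the markers to the right of all other values, by increasing level, each marker of level $j$ at distance $\Delta_j$ from the preceding value. Summing over the levels, we get
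\begin{equation}\label{rows}
\begin{aligned}
&\sum_{a'\ne a}\tilde B(a,a')\le\delta_j&&\text{if $a$ is a marker of level $j$,}\\
&\sum_{a'\text{ marker}}\tilde B(a,a')\le\delta_0&&\text{if $a$ is not a marker.}
\end{aligned}
\end{equation}
Now $B(u)\le2\Pb(|\varepsilon_0|\ge|u|/2)^{1/2}$ decreases faster than any power of $|u|$, and the number of markers of level at most $j$ is $2^{o(M_j)}$. So for every $\eta>0$, with $C_\eta$ independent of $j$ and $\ell$,
\begin{equation}\label{ampl}
|x(a)|\le C_\eta2^{\eta(\ell+M_j)}\quad\text{for the markers of level at most }j.
\end{equation}
Markers have frequency at most $1/b$ and blanks at most $\ell/b$. Hence $X_0$ has moments of all orders, and its law tends to $g$ for $\mathcal W_2$ as $\ell\to\infty$, uniformly in the $h_j$.

\medskip
We fix a large $\ell$. It remains to prove three facts.

\textbf{1)} $\mathbf P$-almost surely, $\tX(k)=O(e^{-\lambda k})$.

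\textbf{2)} With $\mathbf P$-probability at least $1/2$, there is a function $\eta(T)\to0$ with the following property. For all $t_1<t_2$, the letters $(a_t)_{t_1+T\le t\le t_2-T}$ equal a function of $(Z_t)_{t_1\le t\le t_2}$ with probability at least $1-\eta(T)$. This gives (3).

\textbf{3)} This property implies that $\alpha_{\mathbf Z}(k)=1/4$.

\medskip\noindent\textbf{Proof of 1).}
Fix $\kappa'<\kappa$ and $R'<R$ with $\lambda<\kappa'R'$, and let $k'=\lceil\eta k\rceil$. Let $\Xi$ be the vector of the data of the slots starting in $[k',k-\ell]$, and $n(\Xi)$ its number of bits. A tile has at most $\ell$ positions outside its slots. So $2^{-n(\Xi)}\le Ce^{-R'k}$ if $\eta$ and $\ell/b$ are small enough.

For $j\ge1$, let $Q_j$ be the $j$-block containing $k$, and $H_j$ the value of $(h_j,r_j)$ on its body. The sequence $(X_t)_{t\ge k}$ is a function of $(e_t)_{t\ge k'}$, $(\xi_t)_{t>k-\ell}$ and $(H_j)_{j\ge1}$. In this function, $H_j$ is used only for the last marker of $Q_j$, and only if its level is $j$ or $j+1$.

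Let $\G$ be generated by all the $e_t$ and by the $\xi_t$ with $t\notin[k',k-\ell]$. Given $\G$, the vector $\Xi$ is uniform and $H_j$ is an affine function of $\Xi$, with matrix $\Gamma_j$ say. Call $j$ \emph{long} if $Q_j$ contains $k'$. The long levels are those from some $j_*$ on. Call $j$ \emph{bad} if it is long and the rows of $\Gamma_j$ are linearly dependent modulo those of $\Gamma_1,\dots,\Gamma_{j-1}$. Define $(X_t^*)_{t\ge k}$ by replacing $H_j$, for each bad $j$, by a new independent uniform variable.

If $j$ is long and not bad, $H_j$ is uniform given $\G,H_1,\dots,H_{j-1}$. So after the replacement the variables $(H_j)_{j\ge j_*}$ are independent and uniform, given $\G$ and $(H_j)_{j<j_*}$. Under the same conditioning, the law of $(X_t^*)_{t\ge k}$ thus depends only on $(e_t)_{t\ge k'}$, $(\xi_t)_{t>k-\ell}$ and $(H_j)_{j<j_*}$. These are functions of $(e_t,\xi_t)_{t\ge k'}$, while $\M_0\subset\sigma(e_t,\xi_t,t\le0)\subset\G$. By Lemma \ref{renewal}, the coefficient $\beta(\M_0,\sigma(X_t^*,t\ge k))$ decreases faster than any exponential. The second moments of the $X_t^*$ are bounded by \eqref{ampl}. Using \eqref{coupling} and the Cauchy--Schwarz inequality, we obtain
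\begin{equation}\label{taub}
\tX(k)\le2\sup_{t\ge k}\E|X_t-X_t^*|+Ce^{-\lambda k}.
\end{equation}
The row space of $\Gamma_j$ depends only on the tiling and on the levels of the markers before $k$, because $y$ is invertible in $\mathcal R_j$. Given the tiling, badness is therefore independent of the level of a marker at $t\ge k$. With \eqref{ampl}, for every $\eta'>0$,
\begin{equation}\label{cost}
\sup_{t\ge k}\E|X_t-X_t^*|\le C\sum_{j\ge1}2^{(\eta'-\kappa)M_j}\,\Pb(j\text{ is bad}).
\end{equation}

Fix $(e_t)$ and a long $j$. We claim that
\begin{equation}\label{bad}
\mathbf P(j\text{ is bad})\le2^{M_j+(D+1)T_j-n(\Xi)}.
\end{equation}
We may assume that $\Xi$ involves more than $T_j$ slots. If $j$ is bad, some linear form $\sum_{i\le j}(u_i\cdot h_i+u_i'\cdot r_i)$ in $H_1,\dots,H_j$, with $(u_j,u_j')\ne0$, is constant in $\Xi$. There are at most $2^{M_j+T_j}$ forms to consider, and we distinguish two cases.

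Suppose that $u_i\ne0$ for some $i$ such that $Q_i$ contains one of the first $T_j$ slots of $\Xi$. Then $Q_i$ contains all the later slots of $\Xi$, and the coefficients of the form on them are uniform under $\mathbf P$. They all vanish with probability at most $2^{DT_j-n(\Xi)}$.

Otherwise $u_j=0$, so $u_j'\ne0$, and only the $r_i$ contribute on the first $T_j$ slots. The starting points of $Q_1,\dots,Q_{j-1}$ cut these slots into at most $j$ runs, one of which has at least $n_1+\dots+n_j$ slots. Let its data vary. By the Chinese remainder theorem, the $r_i$ such that $Q_i$ contains the run take jointly all possible values, and the others are constant. Since $Q_j$ contains the run, the form is not constant. This proves \eqref{bad}.

A probability is at most its power $\kappa'$, and $T_j=o(M_j)$. So for small $\eta'$ the $\mathbf E$-mean of the right-hand side of \eqref{cost} is at most $Ce^{-\kappa'R'k}$. After multiplication by $e^{\lambda k}$ this is summable in $k$, and 1) follows from \eqref{taub}.

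\medskip\noindent\textbf{Proof of 2).}
Call a word on $[t_1,t_2]$ \emph{admissible} if it occurs in a sequence built by the above rules. Enumerate these words, and select the first whose likelihood $\prod_tf(Z_t-x(a_t'))$ is at least half of the supremum. By Markov's inequality for the square root of the likelihood ratio, given $(a_t)$, a word $a'$ is selected with probability at most $\sqrt2\prod_tB(a_t,a_t')$.

A $j$-block is \emph{inner} if it lies strictly between the tiles containing $t_1$ and $t_2$. It is \emph{checked} if $j=0$ or if its last marker has level $j$ or $j+1$. Let $Q$ be a $j$-block with body $w$, and let $w'$ be another word on the same positions. Put $\chi_Q=1$ if $j\ge1$ and $h_j(w')=h_j(w)$, or if $j=0$ and $w'$ is the body of a tile. Put $\chi_Q=\chi_j$ otherwise. For an admissible $a'$, with $w'$ read from $a'$, we have
\begin{equation}\label{relax}
\prod_tB(a_t,a_t')\le\prod_t\tilde B(a_t,a_t')\prod_{Q\text{ inner and checked}}\chi_Q.
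\end{equation}
Indeed, if $\chi_Q\ne1$ for such a $j$-block, then $a'$ alters one of the two markers that delimit $Q$, or has a marker of level at least $j$ between them. In both cases we charge $Q$ to a position where $a_t\ne a_t'$ and one of these letters is a marker of level at least $j$. A position where the highest level is $i$ is charged by at most two blocks of each level $j\le i$. The factor $\delta_i^{-2}$ in $\tilde B$ compensates for them.

The right-hand side of \eqref{relax} can be summed block by block. For a $j$-block $Q$ with body $w$, let
$$
W(Q)=\sum_{w'}\prod_t\tilde B(w_t,w_t')\prod_{Q'}\chi_{Q'} .
$$
Here $Q'$ runs over the tiles of $Q$, and over its $i$-blocks, $1\le i<j$, whose last marker has level $i$. The word $w'$ runs over all words whose restriction to the body of each tile occurs in some concatenation of tiles with arbitrary markers. Define $W^*(Q)$ by inserting the factor $\chi_Q$ in the sum when $j\ge1$, and multiplying the result by $1+\delta_j$. By \eqref{rows}, this last factor accounts for the final marker. Both quantities depend only on $w$, and the term $w'=w$ of each sum equals $1$.

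Let $1+\omega_j$ and $1+\omega_j^*$ be their means for the block that follows a given marker of level at least $j$. Such a block consists of $G+1$ blocks of level $j-1$ with i.i.d.\ bodies, where $G$ is independent of these bodies and $\Pb(G=n)=\pi_j(1-\pi_j)^n$. The first $G$ of them end with a marker of level $j-1$. Hence, if $\omega^*_{j-1}<\pi_j$,
\begin{equation}\label{rec}
1+\omega_j\le(1+\omega_{j-1})\,\E(1+\omega_{j-1}^*)^G\le\frac{1+\omega_{j-1}}{1-\omega_{j-1}^*/\pi_j}.
\end{equation}
By Lemma \ref{tile}, $\omega_0\le1/10$ and $\omega_0^*/\pi_1\le1/10$ if $\ell$ is large. Suppose that $\omega_i^*\le10\cdot2^{i-m_i}$ for $1\le i<j$. Then $\omega_j\le1$ by \eqref{j0} and \eqref{rec}. Neither the law of $w$ nor the terms of $W(Q)$ depend on $h_j$, and for $w'\ne w$ the mean of $\chi_Q$ over $h_j$ is at most $2^{1-m_j}$. Consequently
$$
\mathbf E(\omega_j^*\,|\,h_1,\dots,h_{j-1})\le(1+2^{-m_j})(1+2^{1-m_j})-1\le5\cdot2^{-m_j}.
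$$
By Markov's inequality, the induction hypothesis extends to $j$ except with probability $2^{-j-1}$. So with $\mathbf P$-probability at least $1/2$ all the $\omega_j$ are at most $1$ and $\sum_j\omega_j^*/\pi_{j+1}<\infty$. We assume this from now on.

For a $j$-block $Q$, let $1+Y_Q$ be $W^*(Q)$ if $Q$ is checked, and $(1+\delta_j)W(Q)$ otherwise. Let $\mathcal N(t)$ be the family of the blocks that do not contain $t$ and whose parent does. Then
\begin{equation}\label{finite}
\sum_{Q\in\mathcal N(t)}Y_Q<\infty\quad\text{almost surely.}
\end{equation}
Indeed, the number of $j$-blocks in $\mathcal N(t)$ has mean at most $2/\pi_{j+1}$ and is independent of their bodies. So $\sum_{Q\in\mathcal N(t)}(W^*(Q)-1)$ is integrable. Moreover, one of these $j$-blocks can be unchecked only if the $(j+1)$-block containing $t$ ends with a marker of level at least $j+2$. This has probability $\pi_{j+2}$, and so it occurs for finitely many $j$.

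The inner blocks whose parent is not inner belong to $\mathcal N=\mathcal N(t_1)\cup\mathcal N(t_2)$, and they partition the interval between the two end tiles. Let $N'$ and $N''$ be the lengths of these tiles, and suppose that both are at most $T$. The row sums of $\tilde B$ are bounded. Summing \eqref{relax} over the words that differ from $(a_t)$ somewhere in $[t_1+T,t_2-T]$, we bound the conditional probability of error by
$$
\sqrt2\,C^{N'+N''}\prod_{Q\in\mathcal N}(1+Y_Q)\ \sum_{i=1}^2\ \sum_{Q\in\mathcal N(t_i),\ Q\not\subset(t_i-T,t_i+T)}Y_Q .
$$
By \eqref{finite} and stationarity, this tends to $0$ in probability as $T\to\infty$, uniformly in $t_1$ and $t_2$. This proves 2).

\medskip\noindent\textbf{Proof of 3).}
For $s\in\mathcal R_j$, let $|s|$ be the number of nonzero coefficients of $(1+y)s$ modulo $y^{n_j}-1$. Then $|ys|=|s|$, and adding a monomial changes $|s|$ by at most $2$. If $s$ is uniform, $(1+y)s$ is a uniform binary word of even weight, so $(|s|-n_j/2)/\sqrt{n_j}$ tends in law to $\mathcal N(0,1/4)$.

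Fix $k$ and $T$. Let $s^-$ be given by the formula for $r_j$, applied to the complete slots of $(a_t)_{t\le-T}$ that follow its last marker of level at least $j$. Next, find the first marker of level at least $j$ in $(a_t)_{t\ge k+T}$. If its level is $j$, let $s^+$ be the value of $r_j$ that it carries, minus the contributions of the slots starting at or after $k+T$. Otherwise let $s^+=0$.

With probability tending to $1$ as $j\to\infty$, a single $j$-block contains $[-T,k+T]$ and the $n_j$ preceding slots, and ends with a marker of level $j$. This event depends only on $(e_t)$. On it, $s^-$ is uniform, and $s^+$ is the sum of $y^is^-$, for some $i$, and of at most $k+2T+2$ monomials. So the events $\{|s^-|>n_j/2\}$ and $\{|s^+|>n_j/2\}$ have probabilities tending to $1/2$, and the probability of their symmetric difference tends to $0$.

Approximate these two events by events depending on finitely many letters, and apply 2). They differ from events of $\sigma(Z_t,t\le0)$ and of $\sigma(Z_t,t\ge k)$ by sets of probability at most $\eta(T)+1/j$. Letting $j\to\infty$ and then $T\to\infty$ gives $\alpha_{\mathbf Z}(k)=1/4$. \qed

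\subsection{Proof of Corollary \ref{crit}}
The upper bound follows from Theorem \ref{pos} and \eqref{fisher}. Theorem \ref{neg} gives $\lambda_c(v)\ge\lambda_-(g)$ if $\Var(g)<v$, and by scaling and continuity also if $\Var(g)=v$. The uniform law on $\{-\sqrt v,\sqrt v\}$ gives $\ln(2/(1+B(2\sqrt v)))$. This is equivalent to $\mathcal Iv/4$ at $0$, and equals $s/4-\ln\cosh(s/4)$ for Gaussian errors. For $g=\mathcal N(0,v)$, $\lambda_-(g)$ tends to infinity with $v$ because $B$ vanishes at infinity. It equals $\frac12\ln(1+s/2)$ for Gaussian errors. \qed

\section{Technical lemmas}

\begin{lem}\label{info}
Under $(\mathbf A_2)$ there is a constant $C$ such that, with $\Psi(t)=Ct(1+\ln(1+1/t))$,
$$
I(\M_0;Z_{(k,k+l]})\le l\Psi(\tX(k)),\qquad I(\M_0;Z_{(0,l]})\le l\Psi(\tX(k))+k\Psi(\E|X_0|).
$$
\end{lem}

\noindent\textbf{Proof of Lemma \ref{info}.}
Let $\Theta$ be a real variable independent of $\varepsilon_0$, let $t=\E|\Theta|$, and let $[\Theta]$ be its rounding towards zero. Comparing $|[\Theta]|$ with a geometric variable, we bound the entropy $H([\Theta])$ by $t\ln2+\ln(1+t)+t\ln(1+1/t)$. Hence
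$$
I(\Theta;\Theta+\varepsilon_0)\le H([\Theta])+\E K(f_{\Theta-[\Theta]}|f)\le\Psi(t).
$$
Since $\Psi$ is concave and the errors are independent, a vector $\Theta$ of $\R^l$ satisfies $I(\Theta;\Theta+\varepsilon)\le l\Psi(\E|\Theta|_l)$, where $\varepsilon$ is a block of $l$ errors.

Let $X^*$ be the first copy of $X_{(k,k+l]}$ in \eqref{coupling}, built independently of the errors, and let $\Theta=X_{(k,k+l]}-X^*$. The observations are a function of $(X^*,\Theta+\varepsilon)$, and $X^*$ is independent of $\M_0$. So
$$
I(\M_0;Z_{(k,k+l]})\le I(\M_0;\Theta+\varepsilon\,|\,X^*)\le I(\Theta;\Theta+\varepsilon)\le l\Psi(\tX(k)).
$$
The second bound follows, because $I(\M_0;Z_{(0,k]}\,|\,Z_{(k,k+l]})\le I(X_{(0,k]};Z_{(0,k]})$. \qed

\begin{lem}\label{conc}
Under the assumptions of Theorem \ref{pos}, let $\eta>0$.
\begin{enumerate}
\item Let $\varphi$ be $k$-Lipschitz and bounded by $k^{1/4}$. Let $(c_i)$ be a random vector in $[-1,1]^k$, independent of $X_{(0,k]}$ given $\M_0$. Then
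$$\Pb\Big(\Big|\sum_{i=1}^kc_i\big(\varphi(X_i)-g(\varphi)\big)\Big|>\eta k\Big)\le Ce^{-ck^{1/4}}.$$
\item The empirical law of $X_{(0,k]}$ is at $\mathcal W_2$-distance less than $\eta$ from $g$, except with probability at most $Ck^{-(p-2)/8}$.
\end{enumerate}
\end{lem}

\noindent\textbf{Proof of Lemma \ref{conc}.}
Let $r=\lceil k^{1/4}\rceil$. The first $r$ terms contribute $O(\sqrt k)$. For $i>r$, write $\varphi(X_i)-g(\varphi)=D_i+R_i$ with $R_i=\E(\varphi(X_i)|\M_{i-r})-g(\varphi)$. Since $\E|R_i|\le k\tX(r)$, Markov's inequality bounds the probability that $\sum|R_i|>\eta k/3$ as required. Given $\M_0$ and $(c_i)$, along each residue class modulo $r$, the $c_iD_i$ are at most $k/r$ martingale differences bounded by $2k^{1/4}$. By Azuma's inequality, their sum exceeds $\eta k/(3r)$ in absolute value with probability at most $2e^{-c\sqrt k/r}$. This gives (1).

For (2), it is enough to control the empirical means of finitely many bounded Lipschitz functions and of $x^2$. We apply (1) to the former and to $\min(x^2,k^{1/4})$. For the remainder we use Markov's inequality and $\E(X_0^2-k^{1/4})_+\le k^{-(p-2)/8}\E|X_0|^p$. \qed

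\begin{lem}\label{plotkin}
Assume $(\mathbf A_1)$--$(\mathbf A_3)$, let $g$ have a finite variance and let $\lambda_1>\lambda_+(g)$. There are $\delta>0$, $N_0$, $C$ and a $\mathcal W_2$-neighbourhood $\mathcal O$ of $g\otimes g$ with the following properties for every $k$. Call $v\in\R^k$ typical if its empirical law is at $\mathcal W_2$-distance less than $\delta$ from $g$. Write $v\sim w$ if the empirical law of the pairs $(v_i,w_i)$ belongs to $\mathcal O$. Then
\begin{enumerate}
\item the relation is symmetric, and $v\sim v$ if $v$ is typical;
\item if $v\sim w$, then $\int\min(f_v,f_w)\ge e^{-\lambda_1k-C\sqrt k}$;
\item among any $N_0$ typical vectors, two are related.
\end{enumerate}
\end{lem}

\noindent\textbf{Proof of Lemma \ref{plotkin}.}
Let $\psi(u)=B(u)^{-1}\int\sqrt{ff_u}\ln(f_u/f)$. This function is odd, and $|\psi(u)|\le C(1+|u|)$ by $(\mathbf A_2)$. It is continuous, since the integrand is dominated by $f+f_u$. Hence
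$$
\Lambda(\mu)=\int d(x-y)\,\mu(dx,dy)+\frac12\Big|\int\psi(x-y)\,\mu(dx,dy)\Big|
$$
is continuous for $\mathcal W_2$, and $\Lambda(g\otimes g)=\lambda_+(g)$. Let $\mathcal O$ be the set of the $\mu$ with $\Lambda(\mu)<\lambda_1$ whose marginals are at distance less than $\delta$ from $g$. Then (1) is clear.

Let $S=\ln(f_v/f_w)$, and let $\tilde\E$ refer to the product density proportional to $\sqrt{f_vf_w}$. By $(\mathbf A_2)$, $\tilde\E|S|\le|\sum_i\psi(v_i-w_i)|+C\sqrt k$ for typical $v$ and $w$. Now (2) follows from Jensen's inequality and the identity
$$
\int\min(f_v,f_w)=e^{-\sum_id(v_i-w_i)}\,\tilde\E\big(e^{-|S|/2}\big).
$$

Suppose that (3) fails with $\delta=1/n$ and $N_0=n$, for every $n$. Read the $n$ offending vectors at a uniform random coordinate, and pass to a limit in law along a subsequence. We obtain variables $Y_1,Y_2,\dots$ with law $g$ such that $\Lambda(\Pb_{(Y_i,Y_j)})\ge\lambda_1$ for $i\ne j$.

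A tight sequence has a stably convergent subsequence \cite[Chapters 2 and 3]{HaL}. That is, along a subsequence and for some random probability $\nu$, one has $\E H(\cdot,Y_j)\to\E\int H(\cdot,y)\nu(dy)$ for every bounded measurable $H(\omega,y)$ continuous in $y$. As the $Y_j^2$ are uniformly integrable, this extends to the case where $|H(\omega,y)|\le G(\omega)+Cy^2$ with $G$ integrable. Applying it twice, we get for $h=d$ and for $h=\psi$
$$
\lim_i\lim_j\E h(Y_i-Y_j)=\E\iint h(x-y)\,\nu(dx)\nu(dy).
$$
For $h=\psi$ the limit is $0$. For $h=d$, it equals $2\E\int\|\phi\|^2d\nu-2\E\|\int\phi\,d\nu\|^2$ by $(\mathbf A_3)$. Since $\E\nu=g$, Jensen's inequality bounds this by $\lambda_+(g)<\lambda_1$, a contradiction. \qed

\begin{lem}\label{renewal}
For every $b\ge1$ there is an integer valued variable $N>b$, with all exponential moments, such that $\E(1+y)^N\le1+e^3by$ for $0\le y\le1/b$, and with the following property. For the stationary renewal tiling with lengths distributed as $N$ and i.i.d.\ levels, $\beta(\sigma(e_t,t\le0),\sigma(e_t,t\ge k))=O(e^{-Kk})$ for every $K>0$.
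\end{lem}

\noindent\textbf{Proof of Lemma \ref{renewal}.}
Let $F(z)=\exp(\sum_{i=1}^bz^i/i)=\sum_nt_nz^n$, and set $t_n=0$ for $n<0$. From $F'=(1+\dots+z^{b-1})F$ we get $nt_n=t_{n-1}+\dots+t_{n-b}$, and then $(n+1)(t_n-t_{n+1})=t_{n-b}\ge0$ for $n\geq 0$. So $(t_n)_{n\ge0}$ is nonincreasing and $t_0=\dots=t_b=1$. As $F$ is entire, $\Pb(N>n)=t_n$ defines a variable with all exponential moments, and $\E z^N=1+(z-1)F(z)$. For $y\le1/b$ and $i\le b$ we have $(1+y)^i\le1+2iy$, so that $F(1+y)\le e^3b$.

Let $u_n$ be the renewal probabilities, with $u_n=0$ for $n<0$. Then $\sum_nu_nz^n=1/((1-z)F(z))$. Since $1/F$ is entire and $F(1)=\E N$, we have $|u_n-1/\E N|\le C_Ke^{-Kn}$ for all $n\in\mathbb Z$. The sequence $(e_t)$ is a Markov chain. Let $s\ge1$ be the starting point of the first tile after $0$. If $s\le k$, summing over the possible starting points $k-i$ of the tile containing $k$ gives
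$$
\|\Pb_{e_k|e_0}-\Pb_{e_k}\|\le\sum_{i\ge0}t_i\,|u_{k-i-s}-1/\E N|\le C_K'e^{-K(k-s)}.
$$
The final bound is trivial if $s>k$. We conclude since $s$ has all exponential moments. \qed

\begin{lem}\label{tile}
In the proof of Theorem \ref{neg}, $\omega_0$ and $\omega_0^*$ tend to $0$ as $\ell\to\infty$.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{tile}.}
Fix the length $N$ of the tile, let $n$ be its number of slots, and average over its data. By \eqref{inner}, the words $w'$ that are bodies of tiles contribute at most $(1+\zeta)^n$.

Sort the other words by their pattern, that is, by the positions of their markers, blanks and slots. A pattern is determined by the positions of the markers, the phase of the slots at the left end, and whether a last incomplete group of letters is made of blanks. So there are at most $2\ell\binom Ni$ patterns with $i$ markers. Fix one of them. By \eqref{rows}, the sum over the markers gives a factor at most $\delta_0^i$.

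On the remaining positions, attach to a word the tensor product of the functions $\sqrt{f_{x(w_t)}}$. Let $\Phi$ be the sum of these vectors over the data of $w$, and $\Phi'$ their sum over the data of $w'$. The mean over $w$ of $\sum_{w'}\prod_tB(w_t,w_t')$ on these positions is $q^{-n}\langle\Phi,\Phi'\rangle$. Both vectors are tensor products over slots. A complete slot has squared norm at most $q(1+\zeta)$ by \eqref{inner}, and an incomplete one at most $q^2$. At most $i$ slots of $w$ are made incomplete, and $w'$ has at most $n$ complete slots and two incomplete ones. By the Cauchy--Schwarz inequality, $q^{-n}\langle\Phi,\Phi'\rangle\le q^{2+i}(1+\zeta)^n$.

Since $2\ell q^2\chi_0=\zeta$ and $q\delta_0\le\zeta$, the mean of $W$ given $N$ is at most
$$
(1+\zeta)^N+2\ell q^2\chi_0(1+\zeta)^N(1+q\delta_0)^N\le(1+\zeta)^{3N}.
$$
Lemma \ref{renewal} gives $\omega_0\le Cb\zeta\to0$, and $1+\omega_0^*=(1+\delta_0)(1+\omega_0)\to1$. \qed

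\begin{thebibliography}{99}
\bibitem{An} D.~W.~K. Andrews, Non-strong mixing autoregressive processes, \emph{J. Appl. Probab.} 21 (1984), 930--934.
\bibitem{Be} H.~C.~P. Berbee, \emph{Random Walks with Stationary Increments and Renewal Theory}, Mathematisch Centrum, Amsterdam, 1979.
\bibitem{CDT} F. Comte, J. Dedecker and M.-L. Taupin, Adaptive density deconvolution with dependent inputs, arXiv:math/0606166 (2006).
\bibitem{DP} J. Dedecker and C. Prieur, New dependence coefficients. Examples and applications to statistics, \emph{Probab. Theory Related Fields} 132 (2005), 203--236.
\bibitem{DFL} P. Doukhan, K. Fokianos and X. Li, On weak dependence conditions: the case of discrete valued processes, \emph{Statist. Probab. Lett.} 82 (2012), 1941--1948.
\bibitem{Fu} H. Furstenberg, Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation, \emph{Math. Systems Theory} 1 (1967), 1--49.
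\bibitem{Ga} R.~G. Gallager, \emph{Information Theory and Reliable Communication}, Wiley, 1968.
\bibitem{HaL} E. H\"ausler and H. Luschgy, \emph{Stable Convergence and Stable Limit Theorems}, Springer, 2015.
\bibitem{He} F. Heinrichs, A note on physical dependence and mixing conditions for triangular arrays, arXiv:2602.04250 (2026).
\bibitem{HL} A.~E. Holroyd and T.~M. Liggett, Finitely dependent coloring, \emph{Forum Math. Pi} 4 (2016), e9.
\bibitem{Ki} J.~C. Kieffer, Zero-error stationary coding over stationary channels, \emph{Z. Wahrsch. Verw. Gebiete} 56 (1981), 113--126.
\bibitem{Ko} J. Koml\'os, A strange pigeon-hole principle, \emph{Order} 7 (1990), 107--113.
\bibitem{La} S.~P. Lalley, Beneath the noise, chaos, \emph{Ann. Statist.} 27 (1999), 461--479.
\bibitem{PW} Y. Polyanskiy and Y. Wu, Wasserstein continuity of entropy and outer bounds for interference channels, \emph{IEEE Trans. Inform. Theory} 62 (2016), 3992--4002.
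\bibitem{RvH} P. Rebeschini and R. van Handel, Phase transitions in nonlinear filtering, \emph{Electron. J. Probab.} 20 (2015), no. 7.
\bibitem{Sc} I.~J. Schoenberg, Metric spaces and completely monotone functions, \emph{Ann. of Math.} 39 (1938), 811--841.
\bibitem{SGB} C.~E. Shannon, R.~G. Gallager and E.~R. Berlekamp, Lower bounds to error probability for coding on discrete memoryless channels II, \emph{Information and Control} 10 (1967), 522--552.
\bibitem{Sm} M. Smorodinsky, A partition on a Bernoulli shift which is not weakly Bernoulli, \emph{Math. Systems Theory} 5 (1971), 201--203.
\bibitem{Vi} A.~J. Viterbi, Error bounds for convolutional codes and an asymptotically optimum decoding algorithm, \emph{IEEE Trans. Inform. Theory} 13 (1967), 260--269.
\end{thebibliography}

\end{document}
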